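# How Many Tiers Does In-Kind Redistribution Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Watt (2024) show that a planner with a continuum of qualities can improve on a competitive market whenever the largest welfare weight exceeds her cost of funds $\alpha$, and that she never gains from rationing. This paper asks what she can do with $k$ quality tiers. We study smooth economies with interior demand and monotone welfare weights $\omega$ that have nonzero slope at their peak. At posted prices, $k$ tiers improve on laissez-faire if $\alpha<\left(1-\frac1{2k+2}\right)\max\omega$. In each economy, this condition is also necessary for all sufficiently large $k$. Rationing by lottery replaces $\frac1{2k+2}$ with $\frac9{(2k+4)^2}$, which is asymptotically optimal among all stochastic mechanisms. As $\alpha$ approaches $\max\omega$, we obtain closed forms for the share of the optimal gain that finitely many tiers deliver. With the fewest tiers that let posted prices beat laissez-faire, the limiting share is zero at posted prices and about 29 percent with lotteries.

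*JEL classification*: D45, D47, D82, H42

*Keywords*: in-kind transfers, finite menus, rationing, public provision

## 1 Introduction

Public programs offer less variety than the markets around them. A housing authority builds a few kinds of apartment, while private landlords offer a nearly continuous range. A household that enters the program therefore gives up the apartment it would have chosen, and part of its subsidy merely compensates it for doing so. How many kinds must the authority offer before its program is worth running?

We study this question in the model of Kang and Watt (2024), where consumers choose between a program and a competitive private market. Their planner can offer every quality, and she intervenes exactly when the largest welfare weight, $\max\omega$, exceeds her cost of funds, $\alpha$. We limit her to $k$ qualities of her choice. Throughout, primitives are smooth, demand is interior, and welfare weights are monotone with nonzero slope at the poorest type.

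The first result concerns posted prices. The planner can improve on laissez-faire if
$$\alpha<\Big(1-\frac1{2k+2}\Big)\max\omega .$$
The constant does not depend on the distribution of types or on demand. In each economy, the condition is also necessary once $k$ is large enough. In a uniform benchmark where the average weight is at most $\alpha$, it is necessary for every $k$. The reason is that shrinking a program with $k$ tiers reduces its waste and its benefits at the same rate.

The second result shows that rationing substitutes for variety. If tiers are allocated by lottery and losers return to the private market, then $1/(2k+2)$ can be replaced with $9/(2k+4)^2$. No stochastic mechanism improves on the leading term $9/(4k^2)$. In the benchmark, a planner with $\alpha=0.99\max\omega$ needs 50 tiers at posted prices, while 14 rationed tiers suffice. Rationing helps even though there are no capacity constraints and no effects on market prices.

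The third result measures the gains. As $\alpha$ approaches $\max\omega$, the attainable share of the unrestricted gain converges to an explicit function of one number: the ratio of available tiers to the number that posted prices need. We find this function with and without lotteries. With lotteries, the limit is attained by giving the poorest consumers a few rationed tiers, giving those in the middle many unrationed tiers, and leaving the rest in the private market.

The closest work is Kang and Watt (2024) and its successor, Kang and Watt (2026). Both allow a continuum of qualities, and in both deterministic mechanisms are optimal. Following Nichols and Zeckhauser (1982), the public finance literature has mostly taken the opposite case. Besley and Coate (1991) study one public quality. Kang (2023) also studies one quality and shows that effects on private prices can justify rationing it. Gahvari and Mattos (2007) allow several variants, but with finitely many types and one variant for each poor group. Our results cover finitely many tiers facing a continuum of types.

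A separate literature shows that a menu of $k$ items loses surplus of order $1/k^2$ in a fixed screening problem (Wilson, 1989; Wong, 2014; Bergemann, Yeh, and Zhang, 2021). We borrow its view of a menu as a quantizer. Such rates do not determine when a program beats an efficient market, because the gain at stake and the population served both vanish near the threshold. At posted prices, the threshold here converges at rate $1/k$.

It is also known that randomization can relax incentive constraints (Gauthier and Laroque, 2014) and that housing lotteries trade off matching against targeting (Arnosti and Shi, 2020; Waldinger, 2021). Our contribution is to determine how much variety lotteries replace. The hardest step is the bound over all stochastic mechanisms, where distant incentive constraints matter. It combines the rising-sun construction of Riesz (1932) with the cube-root rule for quantizers of Panter and Dite (1951).

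Section 2 sets out the model. Section 3 determines the scope of intervention, and Section 4 its value. Section 5 draws economic implications, Section 6 discusses housing and the limits of the analysis, and Section 7 concludes. Appendices A and B contain the proofs.

## 2 Model

### 2.1 Setup

A unit mass of risk-neutral consumers each demand one unit of a good with quality $q\in[0,A]$. A consumer with private type $\theta\in[\underline\theta,\overline\theta]\subset\mathbb R_{++}$ who pays $t$ obtains $\theta v(q)-t$. Types have density $f$. A competitive market sells quality $q$ at its cost $cq$, where $c>0$. The planner has the same cost. She places weight $\omega(\theta)\ge0$ on the utility of type $\theta$ and weight $\alpha>0$ on public funds.

We maintain three assumptions.

1. The function $v$ is continuous on $[0,A]$ and $C^3$ on $(0,A)$, with $v'>0>v''$. Every type's market demand $q^{LF}(\theta)$ lies in $(0,A)$.
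2. The density $f$ is positive and Lipschitz.
3. The weight $\omega$ is continuous and monotone. It has a nonzero one-sided derivative at the endpoint $\theta_0$ where it is largest.

To treat decreasing and increasing weights together, we index a consumer by his distance $x\in[0,X]$ from the poorest type $\theta_0$. We write all primitives as functions of $x$, and set $\omega_0=\max\omega$ and $f_0=f(0)$.

### 2.2 Laissez-Faire Equilibrium

Let $u(x)=\max_q[\theta v(q)-cq]$ be laissez-faire utility. The *mismatch* between a consumer and a quality is
$$\Delta(x,q)=u(x)-[\theta v(q)-cq]\ge0 .$$
Primes denote derivatives in $x$. For some $r_0>0$, these formulas extend to $x\in[-r_0,X+r_0]$ with demand still interior. On that interval,
$$\Delta''(x,q)=u''(x)=:b(x)$$
is positive and Lipschitz. Let $b_0=b(0)$. The quality that type $p$ would buy is the *tier at $p$*. Its mismatch is
$$\Delta_p(x)=u(x)-u(p)-u'(p)(x-p).$$

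### 2.3 Social Planner's Problem

A *$k$-tier program* consists of at most $k$ qualities $q_j$ and a compact menu of options $(\pi,s)$ containing $(0,0)$. An option delivers $q_j$ with probability $\pi_j$, where $\sum_j\pi_j\le1$. With the remaining probability, the consumer buys privately. Recipients cannot top up.

The number $s$ is the expected subsidy, that is, expected cost less expected payment to the planner. Cash grants are ruled out, so $s\le c\sum_j\pi_jq_j$. A program has *posted prices* if every nonzero option delivers one tier for sure.

Each consumer picks a best option, with ties broken measurably. His gain over laissez-faire and his deadweight loss are
$$W(x)=\max_{(\pi,s)}\Big[s-\sum_j\pi_j\Delta(x,q_j)\Big],\qquad D(x)=\sum_j\pi_j(x)\Delta(x,q_j).$$
Both are nonnegative, and the planner spends $W(x)+D(x)$ on him. Her gain over laissez-faire is
$$\Gamma=\int_0^X\big[(\omega-\alpha)W-\alpha D\big]f\,dx. \tag{1}$$

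Let $\Gamma_k^P$ be the supremum of $\Gamma$ over $k$-tier programs with posted prices, and $\Gamma_k^L$ the supremum when lotteries are allowed. Let $\Gamma^*$ be the optimal gain with a continuum of qualities, as in Kang and Watt (2024).

The *break-even costs of funds* $\alpha_k^P$ and $\alpha_k^L$ are the suprema of
$$\frac{\int\omega Wf}{\int(W+D)f}$$
over programs in each class that have positive spending. A class improves on laissez-faire exactly when $\alpha$ is below its break-even cost.

## 3 Scope of Intervention

**Theorem 1** (scope with posted prices).

*(i) For every $k\ge1$,*
$$\alpha_k^P\ge\Big(1-\frac1{2k+2}\Big)\max\omega .$$

*(ii) There is a $k_0$, depending on $(f,v,c,\omega)$, such that equality holds for all $k\ge k_0$.*

*(iii) Suppose that types are uniform, $v(q)=\sqrt q$, and $\mathbf E[\omega]\le\alpha$. Then, for every $k\ge1$, $\Gamma_k^P>0$ if and only if $\alpha<\left(1-\frac1{2k+2}\right)\max\omega$.*

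**Theorem 2** (scope with lotteries).

*(i) For every $k\ge1$,*
$$\alpha_k^L\ge\Big(1-\frac9{(2k+4)^2}\Big)\max\omega .$$
*One lottery per tier suffices for this bound. Only winners pay, and no winner wants to decline.*

*(ii) As $k\to\infty$,*
$$\alpha_k^L=\Big(1-\frac{9+o(1)}{4k^2}\Big)\max\omega .$$

### 3.1 Proof Sketch of Theorem 1

A small program faces nearly uniform types and nearly quadratic mismatch, say $\Delta_p(x)=(x-p)^2/2$. Suppose that it serves $[0,L]$ and that type $x$ takes the tier at $p(x)$. Then $W'=p(x)-x$ and $W(L)=0$. For $g\in(0,1)$, integration by parts gives
$$g\int_0^LW-\int_0^LD=\frac12\int_0^L g^2x^2\,dx-\frac12\int_0^L\big[(1-g)x-p(x)\big]^2dx .$$
The last integral is the error in approximating a line by $k$ steps. Its minimum is $(1-g)^2L^3/(12k^2)$, while the preceding integral is $g^2L^3/3$. Both scale as $L^3$, and they balance at $g=1/(2k+1)$. The best small program thus wastes a share $1/(2k+2)$ of its spending.

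### 3.2 Intuition for Theorem 2

At posted prices, nearby tiers with unequal subsidies draw consumers away from their best match. Equal subsidies would remove this distortion, but a generous subsidy on the last tier attracts many ill-matched outsiders.

Lotteries ease this conflict. Give every tier the same small *expected* subsidy. For a tier at distance $t$ from the marginal participant, set the probability of winning proportional to $t^{-2}$, which just keeps him indifferent. Low odds reduce waste because a loser buys his ideal quality.

If tiers near $t\in[0,1]$ are spaced $h(t)$ apart, the wasted share is about $\int_0^1h^2/(12t^2)\,dt$. Minimizing subject to $\int_0^1dt/h=k$ gives
$$\frac1{12k^2}\Big(\int_0^1t^{-2/3}dt\Big)^3=\frac9{4k^2}.$$
Appendix A shows that unequal subsidies, entry fees, and lotteries across tiers cannot lower this constant.

## 4 Value of Intervention

Fix $(f,v,c,\omega)$ and write $\varepsilon=\max\omega/\alpha-1$. By Theorem 1, posted prices need about $1/(2\varepsilon)$ tiers when $\varepsilon$ is small. We measure $k$ in multiples of this number.

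**Theorem 3** (share of the optimal gain). *Let $\alpha\uparrow\max\omega$ and $k\to\infty$ with $2k\varepsilon\to z\in(0,\infty)$. Then*
$$\frac{\Gamma_k^P}{\Gamma^*}\to\Big(1-\frac1z\Big)_+^4\Big(1+\frac4z\Big)
\qquad\text{and}\qquad
\frac{\Gamma_k^L}{\Gamma^*}\to\frac{5\rho-\rho^5}4,$$
*where $\rho=\big(\sqrt{4+z^2}-2\big)/z$.*

Neither limit depends on the primitives. The table gives rounded values.

| $z$ | 1/2 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Posted prices | 0% | 0% | 19% | 63% | 88% |
| Lotteries | 15% | 29% | 51% | 75% | 90% |

To describe programs that attain these limits, rescale $x$ so that $\omega$ crosses $\alpha$ at $1$. The posted-price program spaces its tiers evenly over $[0,2(1-1/z)_+]$. The lottery program has three components:

1. Consumers in $[0,1-\rho]$ enter lotteries with a common expected subsidy. These use a vanishing fraction of the tiers.
2. Consumers in $[1-\rho,1+\rho]$ buy closely spaced tiers at posted prices.
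3. All other consumers buy privately.

The first component acts almost like a cash grant to the poorest. This frees the remaining tiers to screen consumers in the middle.

## 5 Economic Implications

### 5.1 How Many Tiers Are Needed?

**Proposition 1** (minimum number of tiers). *For all sufficiently small $\varepsilon>0$, the fewest posted-price tiers that improve on laissez-faire is the least integer above $(1/\varepsilon-1)/2$. With lotteries, the fewest is $(3+o(1))/(2\sqrt\varepsilon)$ as $\varepsilon\to0$.*

### 5.2 When Should Tiers Be Rationed?

**Proposition 2** (need for rationing).

*(i) With one tier, lotteries never help: $\Gamma_1^L=\Gamma_1^P$.*

*(ii) Let $k\ge2$, and suppose that either $k\ge k_0$ or the assumptions of Theorem 1(iii) hold. Then $\Gamma_k^L>0=\Gamma_k^P$ whenever $\alpha$ lies in the nonempty range*
$$1-\frac1{2k+2}\le\frac{\alpha}{\max\omega}<1-\frac9{(2k+4)^2}.$$

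At fixed market prices, rationing is therefore useless with one quality and with a continuum of qualities. Its value appears only between these two benchmarks.

### 5.3 When Should Topping Up Be Allowed?

With a continuum of qualities, the planner never gains from letting recipients buy additional quality at marginal cost (Kang and Watt, 2024). This changes when tiers are scarce.

**Proposition 3** (topping up). *Suppose that $\omega$ is nondecreasing in $\theta$ and topping up is allowed. Then one posted-price tier improves on laissez-faire whenever $\max\omega>\alpha$.*

The proof is Kang and Watt's small-subsidy perturbation, which in this case needs only one public quality. For any fixed $k$ and $\alpha$ just below $\max\omega$, Theorem 2 implies that this single tier beats every $k$-tier program that forbids topping up.

## 6 Discussion

**Housing.** Suppose that poorer households demand lower quality. In the program of Theorem 2(i), the most basic units have the deepest discounts and the longest odds, while the best units have a small discount and no rationing. Such a pattern need not indicate too little capacity. It can be a way of economizing on variety.

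**Limits.** The lottery results use risk neutrality, a costless return to the private market, and a limit of one application per consumer. Outside the uniform benchmark, we do not claim that the bound in Theorem 1 is exact for small $k$. We also do not determine $\alpha_k^L$ exactly for general finite $k$. Theorem 3 is a limit for weak redistributive motives.

## 7 Concluding Remarks

For small programs, the cost of limited variety is a share of spending that does not depend on preferences or on the type distribution. That share is $1/(2k+2)$ at posted prices and asymptotically $9/(4k^2)$ with rationing. How much of the advantage of rationing survives risk aversion is left open.

## Appendix A Derivation of Main Results

Notation introduced within a proof is local to it.

### A.1 Preliminary Analysis

The function $W$ is a maximum of uniformly Lipschitz functions, so it is Lipschitz. The payoff from a chosen option touches $W$ from below. Hence
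$$W'(x)=-\sum_j\pi_j(x)\Delta'(x,q_j)\quad\text{a.e.} \tag{A.1}$$
For a mechanism with a continuum of qualities, (1) and (A.1) hold with all probability on the chosen quality. Assumption 3 gives a $\beta_0>0$ such that
$$\omega_0-\omega(x)\ge\beta_0x\quad\text{on }[0,X]. \tag{A.2}$$

The first lemma bounds programs from above, and the second constructs programs.

**Lemma 1.** *Let $I\subset[0,X]$ be an interval of length $L\le r_0/2$. Let $\overline b$ and $\underline b$ be the extremes of $b$ within distance $2L$ of $I$. Let $\varphi:I\to[0,L]$ be Lipschitz with $\varphi'\le g$, where $g\ge0$ and $\gamma:=\underline b/\overline b-g>0$.*

*(i) For a posted-price $k$-tier program and $S=I\cap\{W>0\}$,*
$$\int_S(-\varphi W'-D)\le\frac{\overline b}2\Big[\int_S\varphi^2-\frac{\gamma^2|S|^3}{12k^2}\Big].$$

*(ii) For any $k$-tier program and $\eta\in[0,L]$,*
$$\int_I(-\varphi W'-D)\le\frac{\overline b}2\Big[\int_I(\varphi^2-\eta^2)_++\frac{4k\eta^3}{3\gamma}\Big].$$
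*With $\eta=0$, this also holds for a continuum of qualities.*

*Proof.* Fix a quality and put $d=\Delta'/\overline b-\varphi$, so that $d'\ge\gamma$ on $I$. For $|\tau|\le2L$,
$$0\le\Delta(x-\tau)\le\Delta(x)-\tau\Delta'(x)+\overline b\tau^2/2 .$$
Take $\tau=\varphi+e$, where $e$ is $d$ truncated to $[-\eta,\eta]$. Since $ed\ge e^2$,
$$\varphi\Delta'-\Delta\le\frac{\overline b}2(\varphi^2-2ed+e^2)\le\frac{\overline b}2\big[\varphi^2-\min\{\eta^2,d^2\}\big]. \tag{A.3}$$

(i) The payoff from each tier is concave in $x$, and the difference between two tiers' payoffs is affine and nonconstant. Up to finitely many points, $S$ is therefore a union of at most $k$ intervals, on each of which one tier is chosen.

On such an interval, of length $\ell$, we have $|d(x)|\ge\gamma|x-x_0|$ for some $x_0$ in its closure. As $\gamma\le1$, it follows that $\int\min\{L^2,d^2\}\ge\gamma^2\ell^3/12$. Apply (A.1) and (A.3) with $\eta=L$, and use $\sum\ell^3\ge|S|^3/k^2$.

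(ii) The bracket in (A.3) equals $\varphi^2-\eta^2+(\eta^2-d^2)_+$. Its $\pi$-weighted sum over tiers is at most
$$(\varphi^2-\eta^2)_++\sum_j(\eta^2-d_j^2)_+.$$
Because $d_j'\ge\gamma$, each term of the last sum integrates to at most $4\eta^3/(3\gamma)$. ∎

**Lemma 2.** *Consider a sequence of intervals $[a,a']\subset[0,X]$, integers $n\ge1$, and $C^1$ functions $\varphi\ge0$ on $[a,a']$. Put $h=(a'-a)/n$ and $N=h+\max\varphi$. Suppose that $a'\to0$, $N\to0$, and $\sup|\varphi'-g|\to0$ for a constant $g\in[0,1/2]$.*

*Then eventually there is a posted-price $n$-tier program, called a ladder, with $W(a')=0$ and no participants beyond $a'$. It has $W'=O(N)$ and $D=O(N^2)$ on $[a,a']$, and*
$$\int_a^{a'}(-\varphi W'-D)=\frac{b_0}2\Big[\int_a^{a'}\varphi^2-\frac{(1-g)^2(a'-a)^3}{12n^2}\Big]+o\big(N^2(a'-a)\big).$$

*Proof.* Divide $[a,a']$ into consecutive intervals $I_1,\dots,I_n$ of length $h$. Let $m_j\in I_j$ be the point where $u'$ equals its mean on $I_j$. It lies within $O(h^2)$ of the midpoint. Put tier $j$ at $p_j=m_j-\varphi(m_j)$. These points increase in $j$.

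Set $s_n=\Delta_{p_n}(a')$. Choose the other subsidies so that the common endpoint of $I_j$ and $I_{j+1}$ is indifferent between tiers $j$ and $j+1$. Since $\Delta_{p_j}-\Delta_{p_{j+1}}$ is increasing, tier $j$ is the best tier on $I_j$. Tier $1$ is best below $a$, and tier $n$ is best above $a'$.

Across $I_j$, the payoff from tier $j$ falls by $h[u'(m_j)-u'(p_j)]\ge0$. The best tier's payoff is thus nonnegative at every endpoint, and positive in between by strict concavity. It is negative beyond $a'$ because $p_n<a'$.

On $I_j$ we have $|x-p_j|\le N$, so
$$-W'=b_0(x-p_j)+o(N),\qquad D=\tfrac{b_0}2(x-p_j)^2+o(N^2).$$
In particular, subsidies tend to zero. Costs tend to $cq^{LF}(\theta_0)>0$, so prices are eventually positive. Finally,
$$-\varphi W'-D=\tfrac{b_0}2\big[\varphi^2-(x-\varphi-p_j)^2\big]+o(N^2),$$
and $x-\varphi(x)-p_j=(1-g)(x-m_j)+o(h)$. Integrating gives the formula. ∎

### A.2 Proof of Theorem 1

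Let $g=1/(2k+1)$. Then
$$\frac1{1+g}=1-\frac1{2k+2},\qquad\frac{(1-g)^2}{12k^2}=\frac{g^2}3. \tag{A.4}$$

**Part (i).** Apply Lemma 2 on $[0,L]$ with $n=k$, $\varphi=gx$, and $L\to0$. Integration by parts and (A.4) give $g\int W-\int D=o(L^3)$. Each tier serves an interval of length $L/k$, so
$$\int D\ge(\min b)\frac{L^3}{24k^2}.$$
Hence $\int D/\int W\to g$. By continuity of $\omega$ and $f$, the ratio defining $\alpha_k^P$ tends to $\omega_0/(1+g)$.

**Part (ii).** Let $K>0$ be a Lipschitz constant for $\log f$ and $\log b$, and set $r=\min\{X/2,\ r_0/2,\ 1/(20K)\}$. Take $k$ large enough that
$$\omega_0\,g\,(K+2/r)\max f\le\beta_0\min f .$$
It suffices to show that $\Gamma\le0$ at $\alpha=\omega_0/(1+g)$. By (A.2) and the choice of $k$, for $0\le a\le x\le X$,
$$(\omega(x)-\alpha)f(x)\le\alpha gf(x)-\beta_0(x-a)\min f\le\alpha gf(a)\Big[1-\frac{2(x-a)}r\Big]. \tag{A.5}$$
Taking $a=0$ shows that $\omega\le\alpha$ on $[r/2,X]$. A positive contribution to (1) can therefore come only from a component of $\{W>0\}$ with left endpoint $a<r/2$.

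Fix such a component. Let $L$ be the smaller of its length and $r$. On $I=[a,a+L]$, put
$$\varphi(x)=e^{KL}g\,(x-a)\Big(1-\frac{x-a}r\Big).$$
Any part of the component beyond $I$ contributes at most zero. Since $a+L<X$, either $L=r$ or $W(a+L)=0$. So $\varphi W$ vanishes at both ends of $I$. By (A.5) and $f\ge e^{-KL}f(a)$ on $I$, the component contributes at most
$$\alpha f(a)e^{-KL}\int_I(\varphi'W-D)=\alpha f(a)e^{-KL}\int_I(-\varphi W'-D).$$

Apply Lemma 1(i) with slope bound $e^{KL}g$. Because $g\le1/3$,
$$\gamma\ge e^{KL}(e^{-6KL}-g)\ge e^{KL}(1-g)(1-9KL)>0 .$$
Also,
$$\int_I\varphi^2=e^{2KL}\frac{g^2L^3}3\Big(1-\frac{3L}{2r}+\frac{3L^2}{5r^2}\Big)\le e^{2KL}\frac{g^2L^3}3\Big(1-\frac{9L}{10r}\Big).$$
By (A.4), the bracket in Lemma 1(i) is at most
$$e^{2KL}\frac{g^2L^3}3\Big(18KL-\frac{9L}{10r}\Big)\le0 .$$

**Part (iii).** Sufficiency is part (i). For necessity, note that $b=1/(2c)$ and $\Delta=(\Delta')^2/(2b)$. For every real $\varphi$,
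$$\varphi\Delta'-\Delta=\tfrac b2\big[\varphi^2-(\Delta'/b-\varphi)^2\big].$$
Thus Lemma 1(i) holds with $\gamma=1-g$ and no restriction on $L$ or on the range of $\varphi$.

Suppose that $\omega_0\le(1+g)\alpha$, and let $m=\min W\ge0$. Since $\mathbf E[\omega]\le\alpha$,
$$\Gamma\le\alpha f_0\int_0^X[g(W-m)-D].$$
Each component of $\{W>m\}$ has an endpoint where $W=m$. Let $x_0$ be its other endpoint and take $\varphi=g(x-x_0)$. The integral over the component equals $\int(-\varphi W'-D)$, which is nonpositive by Lemma 1(i) and (A.4). Hence $\Gamma\le0$. ∎

### A.3 Proof of Theorem 2(i)

Set $e_0=1$ and $t_0=0$. For $j\ge1$, define
$$y_j=(2j+1)(2j+3)(2j+5),\qquad e_j=\frac3{2j+4},\qquad t_j=y_j(1+e_j).$$
Then $t_{j-1}=y_j(1-e_{j-1})$. We claim that
$$\int_{t_{j-1}}^{t_j}\Big(\frac t{y_j}-1\Big)^2dt=\frac{y_j(e_{j-1}^3+e_j^3)}3\le e_j^2t_j-e_{j-1}^2t_{j-1}. \tag{A.6}$$
The inequality is equivalent to
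$$e_{j-1}-e_j\le\tfrac23\big(e_{j-1}^2-e_{j-1}e_j+e_j^2\big).$$
For $j=1$, both sides equal $1/2$. For $j\ge2$, the left side equals $\frac23e_{j-1}e_j$, so the inequality reduces to $(e_{j-1}-e_j)^2\ge0$.

For small $L$, put tier $j$ at $p_j=L(1-y_j/t_k)$. Option $j$ awards this tier with probability $\pi_j=(y_1/y_j)^2$. Every option carries the expected subsidy
$$s=\frac{b_0}2\Big(\frac{Ly_1}{t_k}\Big)^2.$$
Winners pay $cq_j-s/\pi_j$, which is positive for small $L$, and losers pay nothing. A consumer who is willing to enter is then willing to accept.

Write $x=L(1-t/t_k)$. As $L\to0$, option $j$ yields
$$s\big[1-(t/y_j-1)^2+o(1)\big],$$
uniformly on $x\in[0,2L]$. Payoffs decrease in $x$ beyond $L$, so all participants lie in $[0,L+o(L)]$. Spending is therefore at most $sf_0L(1+o(1))$. Summing (A.6) gives
$$\int\omega Wf\ge\omega_0sf_0L\big(1-e_k^2-o(1)\big).$$
Hence $\alpha_k^L\ge(1-e_k^2)\omega_0$. ∎

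### A.4 Proof of Theorem 2(ii)

The proof rests on the following inequality.

**Lemma 3.** *Let $p_0<\dots<p_n$, and let $\delta(x)$ be the distance from $x$ to these points. On $[p_0,p_n]$, let $W\ge0$ be Lipschitz with $W(p_0)=0$, and let $D\ge0$ be integrable. Suppose that, for all $y$ and all $x$ with $\delta(x)>0$,*
$$W(x)-W(y)\le D(x)\Big[\frac{2|x-y|}{\delta(x)}+\frac{|x-y|^2}{\delta(x)^2}\Big]. \tag{A.7}$$
*Then*
$$\int W\le\Big(\frac49+o(1)\Big)n^2\int D,$$
*where the $o(1)$ term depends only on $n$.*

*Proof.* We may assume $D>0$, by adding a constant and later sending it to zero. For the cell $I_i=[p_{i-1},p_i]$ of length $h_i$, define
$$C_i=\int_{I_i}D,\qquad\sigma_i=\frac{12C_i}{h_i^3},\qquad w_i=\frac{12}{h_i^3}\int_{I_i}\delta^2W .$$
Let $C=\sum_iC_i$. Since $\int_{I_i}\delta^2=h_i^3/12$, the number $w_i$ is an average of $W$. Let $\bar w$ and $\bar\sigma$ be the step functions with values $w_i$ and $\sigma_i$.

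**Step 1: estimates on a cell.** For $x,x'\in I_i$ we have $\delta(x')+|x'-x|\le h_i$. Multiply (A.7) at $x'$ by $\delta(x')^2$ and integrate over $x'\in I_i$. This gives
$$w_i-W(y)\le\sigma_i(|x-y|+h_i)^2\qquad\text{for all }x\in I_i\text{ and all }y. \tag{A.8}$$
Letting $y\to x$ in (A.7) gives $|W'|\le2D/\delta$ a.e. If $m$ is the midpoint of $I_i$, Fubini's theorem yields
$$\int_{I_i}|W-W(m)|\le\int_{I_i}\delta|W'|\le2C_i .$$
Since $\delta\le h_i/2$, it follows that $|w_i-W(m)|\le6C_i/h_i$. Therefore
$$\int|W-\bar w|\le8C. \tag{A.9}$$

**Step 2: the cost of reaching a given level.** Define
$$e_i=\tfrac13\sigma_i^{1/3}h_i=\tfrac13(12C_i)^{1/3},\qquad E_i=\sum_{j\le i}e_j,\qquad Z_i=w_i^{1/2}\sigma_i^{-1/6}.$$
Fix $\zeta>0$. We claim that, for $n$ larger than a bound depending only on $\zeta$,
$$Z_i\le(1+\zeta)E_i+(n^{7/4}C)^{1/3}\quad\text{for every }i. \tag{A.10}$$

Fix $i$ with $w_i>0$. Multiplying lengths by $l$ and the values of $W$ and $D$ by $l'$ preserves (A.7). It multiplies each term of (A.10) by $(ll')^{1/3}$. So we may normalize $w_i=\sigma_i=1$, which makes $Z_i=1$.

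If $C\ge n^{-7/4}$, the claim is immediate. Assume that $C<n^{-7/4}$. Then $h_i=(12C_i)^{1/3}=o(1)$. By (A.8) and $W\ge0$,
$$W(y)\ge\big[1-(p_i-y+h_i)^2\big]_+\ge1-(p_i-y+h_i)\quad\text{for }y\le p_i. \tag{A.11}$$

Let $\eta=n^{-9/8}$, and define the exceptional set
$$B=\{\delta<\eta\}\cup\{D+|W-\bar w|>n^{-3/2}\}.$$
By (A.9), Markov's inequality, and $|W'|\le2D/\delta$,
$$|B|\le2n^{-1/8}+9n^{-1/4},\qquad\int_{B^c}|W'|\le\frac{2C}\eta\le2n^{-5/8}. \tag{A.12}$$

Fix $\Lambda>1$. The error terms in the rest of this step depend only on $n$ and $\Lambda$. For $\mu\in[1,\Lambda]$, let
$$V(x)=\min_{p_0\le y\le x}\big[W(y)+\mu(x-y)\big].$$
This function is Lipschitz, with $V\le W$, $V(p_0)=0$, and $V'\le\mu$. Moreover, $V'=W'$ a.e. on $\{V=W\}$.

By (A.11), $V(p_i)\ge1-h_i$. Let $T\le p_i$ be the first point where $V=1-h_i$, and let
$$G=\{x<T:V(x)<W(x)\}\setminus B.$$
Then
$$1-h_i=\int_{p_0}^TV'\le\mu|G|+\mu|B|+\int_{B^c}|W'| .$$
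By (A.12), $|G|\ge1/\mu-o(1)$.

Next take $x\in G$, lying in a cell $I_j$ with $j\le i$. Let $y<x$ attain the minimum defining $V(x)$, and put $\ell=x-y$. Then
$$W(x)-W(y)>\mu\ell\qquad\text{and}\qquad\mu\ell\le V(x)\le1 .$$
If $\ell\le\delta(x)$, then (A.7) would give
$$\mu\ell<3D(x)\ell/\delta(x)\le3n^{-3/8}\ell,$$
which is impossible for large $n$. Hence $\ell>\eta$, and
$$w_j-W(y)\ge\mu\ell-n^{-3/2}\ge(1-n^{-3/8})\mu\ell .$$
Combine this with (A.8), take square roots, and divide by $\sqrt\ell$. Since $\sqrt{\sigma_j}\,h_j=\sigma_j^{1/6}(12C_j)^{1/3}$, we obtain
$$(1-o(1))\sqrt\mu\le\sqrt{\sigma_j\ell}+\frac{\sigma_j^{1/6}(12C)^{1/3}}{\sqrt\eta}\le\sqrt{\frac{\sigma_j}\mu}+12^{1/3}\sigma_j^{1/6}n^{-1/48}.$$
Either $\sigma_j\ge\mu^2$, or $\sigma_j\le\Lambda^2$ and the last term is $o(1)$. In both cases, $\sigma_j\ge(1-o(1))\mu^2$.

Thus, uniformly in $\mu\in[1,\Lambda]$,
$$\big|\{x\le p_i:\bar\sigma(x)^{1/3}\ge(1-o(1))\mu^{2/3}\}\big|\ge\frac1\mu-o(1).$$
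Integrating over level sets gives
$$3E_i=\int_{p_0}^{p_i}\bar\sigma^{1/3}\ge1+\int_1^\Lambda\frac1\mu\cdot\frac23\mu^{-1/3}d\mu-o(1)=3-2\Lambda^{-1/3}-o(1).$$
Choosing $\Lambda$ large, and then $n$ large, proves (A.10).

**Step 3: summing over cells.** Let
$$R=(n^{7/4}C)^{1/3}+\tfrac13(12C)^{1/3}=O(n^{-1/12})\,(n^2C)^{1/3}.$$
By (A.10), $Z_i\le(1+\zeta)(E_{i-1}+R)$. Since $w_ih_i=3Z_i^2e_i$,
$$\int\bar w\le(1+\zeta)^2\sum_i3(E_{i-1}+R)^2e_i\le(1+\zeta)^2(E_n+R)^3 .$$
Concavity of the cube root gives $E_n^3\le\frac{12}{27}n^2C=\frac49n^2C$. The lemma follows from (A.9), as $\zeta$ was arbitrary. ∎

We now prove Theorem 2(ii). Fix $K_0\in(0,9/4)$ and let $\alpha=\omega_0/(1+\varepsilon)$ with $\varepsilon=K_0/k^2$. In view of part (i), it suffices to rule out $\Gamma>0$ for large $k$.

Suppose that $\Gamma>0$ along a sequence of programs with $k\to\infty$. By (1),
$$\int(\omega_0-\omega)Wf+\alpha\int Df<\alpha\varepsilon\int Wf. \tag{A.13}$$
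Let $M=\int W>0$, and fix $r\in(0,X]$. By (A.2) and (A.13), $\int_{r/2}^XW=O(\varepsilon M)$. So $W(t)=O(\varepsilon M)$ for some $t\in[r/2,r]$. The function $\widetilde W=(W-W(t))_+$ vanishes at $t$ and satisfies
$$\int_0^t\widetilde W=(1-o(1))M.$$

Let $\overline b,\underline b$ and $\overline f,\underline f$ be the extremes of $b$ and $f$ on $[0,r]$, and put $\kappa=\overline b/\underline b$. Mark the points $0$ and $t$ and the minimizer on $[0,t]$ of each $\Delta(\cdot,q_j)$. Add marks if needed to obtain $k+1$ cells. Let $\delta$ be the distance to the marks.

If $p$ is the minimizer for a given tier, then for $x\in[0,t]$,
$$\Delta(x)\ge|\Delta'(p)|\,|x-p|+\tfrac12\underline b(x-p)^2,\qquad|\Delta'(x)|\le|\Delta'(p)|+\overline b|x-p| .$$
Hence $|\Delta'(x)|\le2\kappa\Delta(x)/\delta(x)$ and $\overline b/2\le\kappa\Delta(x)/\delta(x)^2$. By Taylor's theorem, for $y\in[0,t]$,
$$\Delta(y)-\Delta(x)\le\kappa\Delta(x)\Big[\frac{2|x-y|}{\delta(x)}+\frac{|x-y|^2}{\delta(x)^2}\Big].$$
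Type $y$ can take type $x$'s option. Weighting the last inequality by $\pi_j(x)$ and summing therefore shows that $(W,\kappa D)$ satisfies (A.7). So does $(\widetilde W,\kappa D)$, because $\widetilde W(x)-\widetilde W(y)\le(W(x)-W(y))_+$.

Apply Lemma 3 to the reflected interval, and then use (A.13):
$$(1-o(1))M\le\Big(\frac49+o(1)\Big)k^2\kappa\int_0^tD\le\Big(\frac49K_0\,\kappa\,\frac{\overline f}{\underline f}+o(1)\Big)M .$$
For small $r$, the constant on the right is below one. This is a contradiction. ∎

### A.5 Proof of Theorem 3

Let $\beta=-\omega'(0)>0$, and define
$$\lambda=\frac{\alpha\varepsilon}\beta,\qquad\Gamma_0=\frac{\alpha f_0b_0\varepsilon^2\lambda^3}2,\qquad\psi(t)=t-\frac{t^2}2 .$$
Uniformly on $[0,4\lambda]$,
$$(\omega-\alpha)f=\alpha f_0\varepsilon\,[1-x/\lambda+o(1)]. \tag{A.14}$$

**Step 1: the limiting values.** For $0\le t_1\le t_2\le2$, put
$$\Phi(t_1,t_2)=\int_{t_1}^{t_2}\psi^2-\frac{(t_2-t_1)^3}{3z^2}.$$
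We have $\int_0^2\psi^2=4/15$. The derivative of $\Phi(0,t)$ is $t^2[(1-t/2)^2-z^{-2}]$. Its maximum on $[0,2]$ is thus attained at $t^*=2(1-1/z)_+$, and
$$\Phi(0,t^*)=\tfrac4{15}(1-1/z)_+^4(1+4/z). \tag{A.15}$$

The number $\rho\in(0,1)$ solves $z(1-\rho^2)=4\rho$. Put $\eta_0=\psi(1\pm\rho)=(1-\rho^2)/2=2\rho/z$. Direct integration gives
$$\int_0^2(\psi^2-\eta_0^2)_++\frac{2z}3\eta_0^3=\Phi(1-\rho,1+\rho)=\frac{5\rho-\rho^5}{15}. \tag{A.16}$$

**Step 2: upper bounds.** Let $\underline f$ be the minimum of $f$ on $[0,4\lambda]$. By (A.14), there is $\zeta=o(1)$ such that $\hat\varepsilon=(1+\zeta)\varepsilon$ and $\hat\lambda=(1+\zeta)\lambda$ satisfy
$$(\omega-\alpha)f\le\alpha\underline f\,\varphi'\quad\text{on }[0,3\hat\lambda],\qquad\text{where }\varphi(x)=\hat\varepsilon\hat\lambda\,\psi(x/\hat\lambda).$$
By monotonicity, $\omega\le\alpha$ on $[\hat\lambda,X]$. As $\varphi$ vanishes at $0$ and $2\hat\lambda$, every program satisfies
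$$\Gamma\le\alpha\underline f\int_0^{2\hat\lambda}(-\varphi W'-D).$$
Lemma 1(ii) with $g=\hat\varepsilon$ and $\eta=\hat\varepsilon\hat\lambda\eta_0$ bounds $\limsup\Gamma_k^L/\Gamma_0$ by (A.16). With $\eta=0$, it gives $\limsup\Gamma^*/\Gamma_0\le4/15$.

For posted prices, let $\chi(x)=|[0,x]\cap\{W>0\}|$. Let $T$ be the first point at or above $\hat\lambda$ where $W=0$ or $\chi=2\hat\lambda$. Then $T\le3\hat\lambda$. Put $S=[0,T]\cap\{W>0\}$. Since $\chi(x)\le x$ and $\varphi'$ is decreasing,
$$\Gamma\le\alpha\underline f\int_S\big[\varphi'(\chi)W-D\big]=\alpha\underline f\int_S\big[-\varphi(\chi)W'-D\big].$$
Apply Lemma 1(i) to $\varphi\circ\chi$. Here $|S|=\chi(T)$ and $\int_S\varphi(\chi)^2=\int_0^{\chi(T)}\varphi^2$. Uniformly over programs,
$$\Gamma/\Gamma_0\le\Phi\big(0,\chi(T)/\hat\lambda\big)+o(1)\le\Phi(0,t^*)+o(1).$$

**Step 3: attainment with posted prices.** Now let $\varphi(x)=\varepsilon\lambda\psi(x/\lambda)$. Consider any program with participants in $[0,3\lambda]$, $W=O(\varepsilon\lambda^2)$, and $\int D=O(\varepsilon^2\lambda^3)$. By (A.14),
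$$\Gamma=\alpha f_0\int(\varphi'W-D)+o(\Gamma_0). \tag{A.17}$$
For $z\le1$, laissez-faire attains (A.15). For $z>1$, use the ladder of Lemma 2 on $[0,t^*\lambda]$ with $n=k$ and $g=0$. Here $N=O(\varepsilon\lambda)$, so (A.17) gives $\Gamma/\Gamma_0\to\Phi(0,t^*)$.

These ladders are feasible in the unrestricted problem for every $z$. Letting $z\to\infty$ and using Step 2 shows that $\Gamma^*/\Gamma_0\to4/15$.

**Step 4: attainment with lotteries.** Let $a=(1-\rho)\lambda$, $a'=(1+\rho)\lambda$, and $m=\lceil\varepsilon^{-9/10}\rceil=o(k)$. Build the ladder on $[a,a']$ with $k-m$ tiers. Let $H$ be its payoff at $a$. By the construction in Lemma 2,
$$H=(b_0+o(1))\int_a^{a'}\varphi,$$
which is of exact order $\varepsilon\lambda^2$. The first tier lies within $O(\varepsilon\lambda)$ of $a$ and has subsidy $s_1=H+O(\varepsilon^2\lambda^2)$.

Add tiers at $aj/m$ for $j=1,\dots,m$. Offer each through its own lottery, with probability $\pi=\varepsilon^{1/3}$ and expected subsidy $H$. This is feasible because $H/\pi\to0$. Every $x\le a$ has a lottery worth at least
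$$H-O(\pi\lambda^2/m^2)=H-o(\varepsilon^2\lambda^2). \tag{A.18}$$
For a large constant $K$, consider three regions.

- *Types $x>a+K\varepsilon^{2/3}\lambda$.* The ladder, including the option to stay out, gives at least $H-O(\varepsilon\lambda)(x-a)$. A lottery gives at most $H-\frac12(\min b)\pi(x-a)^2$, which is smaller. These types' choices are unchanged.

- *Types $x<a-K\varepsilon^{2/3}\lambda$.* The best ladder tier is the first. Its mismatch is at least of order $\varepsilon^{4/3}\lambda^2$, so by (A.18) these types choose lotteries. They have $D=H-W=o(\varepsilon^2\lambda^2)$.

- *Types with $|x-a|\le K\varepsilon^{2/3}\lambda$.* Here $W=H+O(\varepsilon^{5/3}\lambda^2)$. To the right of $a$, this follows from the ladder's slope bound. To the left, it follows from (A.18) and $W\le\max\{H,s_1\}$. The deadweight loss equals $H-W$, $s_1-W$, or its value on the ladder's interval $[a,a']$. Hence $D=O(\varepsilon^{5/3}\lambda^2)$, and its integral over this region is $O(\varepsilon^{7/3}\lambda^3)$.

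Up to $o(\Gamma_0)$, we may therefore evaluate (A.17) with $(W,D)=(H,0)$ on $[0,a]$ and with the ladder's values beyond $a$. The integral becomes
$$\varphi(a)H+\int_a^{a'}(\varphi'W-D)=\int_a^{a'}(-\varphi W'-D).$$
By Lemma 2, $\Gamma/\Gamma_0\to\Phi(1-\rho,1+\rho)$. Dividing (A.15) and (A.16) by $4/15$ completes the proof. ∎

## Appendix B Additional Proofs

### B.1 Proof of Proposition 1

Both break-even costs are nondecreasing in $k$. By Theorems 1(ii) and 2(ii), both are below $\omega_0$ for large $k$, and hence for all $k$. The required numbers of tiers therefore diverge as $\varepsilon\to0$. For large $k$, improvement is equivalent to $\varepsilon>1/(2k+1)$ with posted prices, and to $\varepsilon>(9+o(1))/(4k^2)$ with lotteries. Solving for $k$ gives the result. ∎

### B.2 Proof of Proposition 2

(i) Fix a program with one tier $q$, and let $w(d)=\max_{(\pi,s)}(s-\pi d)$ for $d\ge0$. This function is convex with slopes in $[-1,0]$. It vanishes for $d\ge cq$ because $s\le\pi cq$. Hence
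$$w(d)=\int(s-d)_+\,dm(s)$$
for a measure $m$ on $(0,cq]$ of mass at most one.

Outside a countable set of values of $d$, every optimal option has $\pi=-w'(d)=m((d,\infty))$. The strictly convex function $\Delta(\cdot,q)$ takes each value at most twice. So, almost everywhere, $W$ and $D$ are the $m$-mixtures of their values under the posted prices $cq-s$. Since (1) is linear in $(W,D)$ and $\Gamma_1^P\ge0$, we obtain $\Gamma\le\Gamma_1^P$.

(ii) The inequality $9/(2k+4)^2<1/(2k+2)$ is equivalent to $(2k+1)(k-1)>0$. The rest follows from Theorems 1 and 2(i). ∎

### B.3 Proof of Proposition 3

Choose $\theta_1<\overline\theta$ with $\omega(\theta_1)>\alpha$, and offer $q^{LF}(\theta_1)$ with a small subsidy $s$. Every higher type accepts, tops up to his market quality, and gains exactly $s$. A lower type accepts only if he is within $O(\sqrt s)$ of $\theta_1$. Therefore
$$\Gamma=s\int_{\theta_1}^{\overline\theta}(\omega-\alpha)f\,d\theta+O(s^{3/2}),$$
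which is positive for small $s$. ∎
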